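\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\LL}{\mathrm L}
\newcommand{\WW}{\mathrm W}

\title{\LARGE \bf Worst-case load excursions of a flexible transmission
system with bounded motor angle and speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what bounds on the angle and speed of a motor imply for
a damped, gravitationally loaded inertia at the other end of a lossless
torsional shaft. The system starts at rest, and the torque is not
constrained. Up to a large time $T$, the worst-case load angle has order
$T^{1/4}$. For thresholds $\Theta$ between a large constant and a small
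multiple of $T^{1/4}$, the largest fraction of time spent beyond
$\Theta$ has exact order
$\min\{\Theta^{-2},\Theta^{-4}\log(T/\Theta^4)\}$. The motor motions
attaining this order are built from Besicovitch sets. As a consequence,
the linear part of the transmission, driven by motor angle and speed,
is $\LL^p$-stable only for $p=2$.
\end{abstract}

\section{INTRODUCTION}
We consider the transmission of Hastir and Reis \cite{HR}, in which a
motor turns a pendulum-like load through a flexible shaft. Their funnel
controller confines the motor angle $y$ to a prescribed safe interval
and bounds the speed $\dot y$. They point out that it does not directly
constrain the load angle $\theta$. This raises a question about the
guarantee itself: \emph{if motor angle and speed stay within their
bounds, for what fraction of the time can the load be unsafe?}

For a lumped linear shaft with stable internal dynamics, the fraction
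is zero once the safe range of the load is wide enough. For the
distributed shaft it is positive for every range, provided that the
horizon is long enough. We determine it up to constant factors for
large ranges, starting from rest and with no bound on the torque.

The mechanism is geometric. Wind the time axis around a cylinder, with
one turn for each round trip of a wave. Reflection at the load delays a
wave packet by an amount that depends on its frequency. Packets
therefore follow straight lines on the cylinder, with slopes that the
motor can select. Thin tubes around these lines can be disjoint while
the motor excites them, and later overlap as in a Besicovitch set.

Funnel control goes back to \cite{IRS}. For infinite-dimensional plants
it has been based on passivity \cite{HR,HRpos} or on bounded-input
bounded-output (BIBO) stability of the internal dynamics
\cite{BPS,HHSW}; see \cite{SW,AW} for recent work on that property.
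A bounded transfer function need not be BIBO stable \cite{Weiss}. Strings
with a tip mass were studied in \cite{MRC}. Closest to our problem are
the stability tests of \cite{PB,AP} for neutral delay systems with poles
approaching the imaginary axis, which concern $\LL^2$ and $\LL^\infty$.
The exponent $1/4$ also occurs in the inverse generator problem
\cite{Zwart}. We know of no sharp results for such systems on
exceedance times or on intermediate $\LL^p$ gains.

Our tools come from the theory of planar Fourier multipliers. The lower
bound adapts Fefferman's counterexample for the disc \cite{Fef71} and
the constructions of \cite{Sawyer,Keich}. The upper bound follows the
Fefferman--C\'ordoba method \cite{Fef73,Cor77,Cor79}, with a separation
of near-diagonal terms as in \cite{TVV}; see \cite{CS} for recent sharp
planar results. Here we show that this planar geometry governs a scalar
causal system. We also treat all its frequency scales together, so that
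the upper and lower bounds match, including the argument of the
logarithm.

In Section~\ref{sec:model} the model is reduced to a convolution.
Section~\ref{sec:main} contains the main result and its proof, and
Section~\ref{sec:appl} applies it to funnel control and to
$\LL^p$-stability.

\section{MODEL DESCRIPTION}\label{sec:model}
Choose units in which the length, distributed inertia and rigidity of
the shaft equal one. With the torsional angle $q(t,x)$, $0\le x\le1$,
and $y=q(\cdot,0)$, $\theta=q(\cdot,1)$, the model of \cite{HR} reads
\begin{subequations}
\begin{align}
q_{tt}&=q_{xx},\\
J_m\ddot y&=u+q_x(\cdot,0)-d_m\dot y,\label{eq:motor}\\
J\ddot\theta&=-q_x(\cdot,1)-d\dot\theta-\kappa\sin\theta.
\end{align}
\end{subequations}
Here $J_m,d_m,J,d>0$ and $\kappa\ge0$. The system is at rest, $q=0$,
for $t\le0$. Writing $q(t,x)=w(t-x)-w(t+x)+y(t+x)$ gives
\begin{equation}\label{eq:steps}
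\begin{aligned}
&J\ddot\theta+(d+1)\dot\theta+\kappa\sin\theta=2\dot w(\cdot-1),\\
&w(t)=w(t-2)+y(t)-\theta(t-1).
\end{aligned}
\end{equation}
By the method of steps, every smooth $y$ vanishing for $t\le0$
determines a unique smooth solution. The torque that produces it is
given by \eqref{eq:motor}.

Fix $\varepsilon>0$ and a smooth reference
$y_{\rm ref}\in\WW^{1,\infty}(\R)$ vanishing for $t\le0$. We call $y$
\emph{admissible} if it is smooth, vanishes for $t\le0$, and the error
$e=y-y_{\rm ref}$ satisfies
\[
|e(t)|\le\varepsilon,\qquad|\dot e(t)|\le\varepsilon,\qquad t\ge0.
\]
Positive constants $c,C$ may change from line to line. They depend only
on the plant, $\varepsilon$, $y_{\rm ref}$ and, where it occurs, $p$.
We write $A\asymp B$ for $cB\le A\le CB$.

Set $a=1/(J\pi)$, $b=d/(J\pi)^2$ and $\omega_n=\pi n+a/n$ for $n\ne0$.
With $E(t)=\ee^{-bt}\mathbf 1_{t\ge0}$, define
\[
K(t)=\sum_{n\ge1}n^{-2}E(t/n^2)\ee^{\ii\omega_nt},\qquad
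H=2\operatorname{Re}K.
\]
Thus $H$ is the same sum taken over all $n\ne0$.

We need an elementary estimate. If $|a_n|+|\dot a_n|\le A_n$ on
$I=[t_0,t_0+2]$, then
\begin{equation}\label{eq:parseval}
\Big\|\sum_na_n(t)\ee^{\ii\pi nt}\Big\|_{\LL^1(I)}
\le C\Big(\sum_nA_n^2\Big)^{1/2}.
\end{equation}
To see this, write $a_n(t)=a_n(t_0)+\int_{t_0}^t\dot a_n$ and use
Parseval's identity and Minkowski's inequality. For
$A_n=C|n|^{-3}\ee^{-ct_0/n^2}$ the right-hand side is at most
$C(1+t_0)^{-5/4}$, which is integrable. With $n^{-2}$ in place of
$|n|^{-3}$ it is at most $C(1+t_0)^{-3/4}$. Hence
\begin{equation}\label{eq:L1}
\|K\|_{\LL^1(0,T)}\le CT^{1/4},\qquad T\ge1.
\end{equation}

\begin{lemma}\label{lem:red}
For every solution starting at rest for which $f=y+\dot y$ is bounded,
\[
\Big|\theta(t)+\frac{(H*f)(t-1)}{J\pi^2}\Big|
\le C(\kappa+\|f\|_\infty),\qquad t\ge0.
\]
\end{lemma}
\begin{proof}
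Solutions of \eqref{eq:steps} grow at most exponentially. The Laplace
transform gives $\theta=g*f-\kappa g_0*\sin\theta$, where $g$ and $g_0$
have the transforms
\begin{gather}
G(s)=\frac1{(1+s)\Delta(s)},\qquad
G_0(s)=\frac{\sinh s}{s\Delta(s)},\label{eq:G}\\
\Delta(s)=\cosh s+(Js+d)\sinh s.\nonumber
\end{gather}
Since $2\Delta=(Js+d+1)\ee^s-(Js+d-1)\ee^{-s}$, there are no zeros with
$\operatorname{Re}s\ge0$.

Outside the discs $|s-\ii\pi n|<1$, both $\coth s$ and $1/\sinh s$ are
bounded, so $G,G_0=O(|s|^{-2})$ there as $|s|\to\infty$. By Rouch\'e's
theorem, each disc with large $|n|$ contains exactly one zero
$\lambda_n$ of $\Delta$, and it is simple. There are only finitely many
other zeros. From $\tanh\lambda_n=-1/(J\lambda_n+d)$ we obtain
\begin{gather*}
\lambda_n=\ii\omega_n-bn^{-2}+O(|n|^{-3}),\\
\ee^{-\lambda_n}\Delta'(\lambda_n)=\ii J\pi n+O(1),
\end{gather*}
and $\sinh\lambda_n=O(1/|n|)$. The residue of $G_0$ at $\lambda_n$ is
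therefore $O(|n|^{-3})$, and that of $\ee^sG(s)$ is
\[
c_n=-(J\pi^2n^2)^{-1}+O(|n|^{-3}).
\]
By their decay on the circles $|s|=\pi(n+\frac12)$, the functions
$G,G_0$ equal the sums of their principal parts. Thus
$g(t+1)=\sum c_n\ee^{\lambda_nt}$ for $t\ge0$, up to an exponentially
decaying term, and $g_0$ has an analogous expansion. Now
\eqref{eq:parseval} shows that $g_0\in\LL^1$. Moreover, for large $|n|$,
\[
a_n(t)=c_n\ee^{(\lambda_n-\ii\pi n)t}
+\frac{\ee^{(\ii a/n-b/n^2)t}}{J\pi^2n^2}
\]
satisfies
$|a_n|+|\dot a_n|\le C|n|^{-3}(1+t/n^2)\ee^{-bt/(2n^2)}$.
Another use of \eqref{eq:parseval} gives
\begin{equation}\label{eq:gH}
g+(J\pi^2)^{-1}H(\cdot-1)\in\LL^1(0,\infty),
\end{equation}
and the assertion follows.
\end{proof}

\section{WORST-CASE LOAD EXCURSIONS}\label{sec:main}
With suprema over all admissible motions, define
\begin{align*}
\mathcal F(\Theta,T)&=\sup T^{-1}
\big|\{t\in[0,T]:|\theta(t)|>\Theta\}\big|,\\
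\mathcal A_p(T)&=\sup T^{-1/p}\|\theta\|_{\LL^p(0,T)}.
\end{align*}

\begin{theorem}\label{thm:main}
There are $\Theta_0,c_0>0$ with the following properties.

(a) For $\Theta_0\le\Theta\le c_0T^{1/4}$,
\[
\mathcal F(\Theta,T)\asymp
\min\Big\{\frac1{\Theta^2},\ \frac{\log(T/\Theta^4)}{\Theta^4}\Big\}.
\]

(b) For all sufficiently large $T$,
\[
\mathcal A_p(T)\asymp
\begin{cases}
1,&1\le p\le2,\\
(\log T)^{1/2-1/p},&2<p\le4,\\
T^{1/4-1/p},&4<p\le\infty.
\end{cases}
\]

(c) There is a single admissible motion such that, for every
$\Theta\ge\Theta_0$,
\[
\limsup_{T\to\infty}T^{-1}
\big|\{t\in[0,T]:|\theta(t)|>\Theta\}\big|\ge c\,\Theta^{-2}.
\]
\end{theorem}

The bound $\Theta^{-2}$ is what Chebyshev's inequality gives from the
$\LL^2$ gain. By (a) this order is attained, but only on horizons that
are exponentially long in $\Theta^2$.

The next three subsections concern only the kernels $K$ and $H$, and are
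valid for arbitrary $a,b>0$.

\subsection{Wave packets}
Fix $0\le\psi\in\mathrm C_c^\infty(-1,1)$ with
$\sum_{m\in\mathbb Z}\psi(\cdot-m)=1$. The function
$\psi_m(n)=\psi(\sqrt n-m)$ is supported in $I_m=((m-1)^2,(m+1)^2)$.
For real $\mu\ge1$ put $v_\mu=\pi-a\mu^{-4}$ and
\[
W_\mu(x)=\mu\big(1+\mu\operatorname{dist}(x,2\pi\mathbb Z)\big)^{-2}.
\]
We have the identity
\begin{equation}\label{eq:taylor}
\omega_n=\omega_{m^2}+(n-m^2)v_m+\frac{a(n-m^2)^2}{nm^4}.
\end{equation}
Below, $m_0\ge2$ is a sufficiently large integer depending on $a$.

\begin{lemma}\label{lem:packet}
Let $m\ge m_0$ and $|\sigma^{(k)}|\le Bm^{-k}$ on $I_m$ for $k=0,1,2$.
Then, for $t,x\in\R$,
\begin{multline*}
\Big|\sum_n\psi_m(n)\sigma(n)\ee^{\ii(\omega_nt-nx)}\Big|\\
\le CB(1+|t|/m^4)^2\,W_m(v_mt-x).
\end{multline*}
\end{lemma}
\begin{proof}
By \eqref{eq:taylor}, the sum has the same modulus as
$\sum_n\tilde\sigma(n)\ee^{\ii n(v_mt-x)}$, where
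\[
\tilde\sigma(n)=\psi_m(n)\sigma(n)\ee^{\ii at(n-m^2)^2/(nm^4)}.
\]
This function is supported in an interval of length $4m$ and satisfies
$|\tilde\sigma|\le B$ and
$|\tilde\sigma''|\le CB(1+|t|/m^4)^2m^{-2}$. Take the smaller of the
trivial bound and the bound from two summations by parts.
\end{proof}

\subsection{The upper estimate}
Let $\delta_0=\min\{1,a/2\}$, and let $P$ have the Fourier transform
$\widehat P(\omega)=\ee^{-|\omega|}(1-|\omega|/\delta_0)_+$. As the
convolution of a Cauchy and a Fej\'er density, $P$ is even and
$P(t)\asymp(1+t^2)^{-1}$. Define
\begin{align*}
V_\mu(x)&=\sum_{\ell\in\mathbb Z}\widehat P(\ell/\mu)\ee^{\ii\ell x},\\
k_\mu(t)&=\mu^{-4}P(t/\mu^4)V_\mu(v_\mu t).
\end{align*}
Poisson summation gives $V_\mu\ge cW_\mu$. Convolution with $k_\mu$
averages over a tube on the cylinder, and the next lemma bounds the
overlap of such averages.

\begin{lemma}\label{lem:tubes}
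Let $M\ge m_0$ and $D\ge0$ be integers, and let
$0\le F_m\in\LL^2(\R)$ for $m_0\le m\le M$. Then
\begin{multline*}
\sum_{|m-m'|\ge D}\langle k_m*F_m,k_{m'}*F_{m'}\rangle\\
\le C\log\Big(2+\frac M{1+D}\Big)\Big\|\sum_mF_m\Big\|_2^2.
\end{multline*}
\end{lemma}
\begin{proof}
For $\mu\ge m_0$,
\[
\widehat k_\mu(\omega)=\sum_\ell\widehat P(\ell/\mu)\,
\widehat P\big(\mu^4(\omega-\pi\ell)+a\ell\big).
\]
A nonzero term requires $|\ell|\le\mu$ and
\begin{equation}\label{eq:supp}
|\mu^4(\omega-\pi\ell)+a\ell|\le a/2.
\end{equation}
Then $|\omega-\pi\ell|<1$, so $\ell$ is the integer $\ell(\omega)$
nearest to $\omega/\pi$. If $\ell\ne0$ and \eqref{eq:supp} holds for two
values $\mu<\mu'$, then
\begin{equation}\label{eq:ratio}
\mu'/\mu\le1+2/|\ell|.
\end{equation}

Put $R=\lceil4M/(1+D)\rceil$. By Plancherel's theorem, only
$|\ell|\le R$ contributes to the inner products in question. This
follows from \eqref{eq:ratio} if $D\ge1$, and from $|\ell|\le M$ if
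$D=0$. We may thus convolve each $V_m$, on the circle, with the de la
Vall\'ee Poussin kernel whose coefficients equal one for $|\ell|\le R$.
The modulus of that kernel is at most $CW_R\le CV_R$. Let $k_\mu^R\ge0$
be $k_\mu$ with $V_\mu$ replaced by its normalized convolution with
$V_R$. This multiplies the $\ell$th term above by $\widehat P(\ell/R)$.
Our sum is then at most $C\|\sum_mk_m^R*F_m\|_2^2$. By duality it
suffices to prove
\begin{equation}\label{eq:max}
\Big\|\sup_{\mu\ge m_0}|k_\mu^R*\phi|\Big\|_2
\le C\sqrt{\log(2R)}\,\|\phi\|_2.
\end{equation}

We use the Fourier approach to the Kakeya maximal function, cf.\
\cite{Bourgain}. Let $\phi_0$ be the part of $\phi$ with
$\ell(\omega)=0$, and let $\phi_L$, $L=1,2,4,\dots$, be the part with
$L\le|\ell(\omega)|<2L$. Only $L\le R$ contributes. The term $\phi_0$ is
controlled by the Hardy--Littlewood maximal function.

Fix $\omega$ with $L\le|\ell(\omega)|<2L$. By \eqref{eq:supp} and
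\eqref{eq:ratio}, the function $\mu\mapsto\widehat{k_\mu^R}(\omega)$ is
bounded by one, is supported in a set of $\mathrm d\mu/\mu$-measure at
most $2/L$, and has derivative at most $CL/\mu$ in modulus. Hence
$Z_\mu=k_\mu^R*\phi_L$ satisfies
\[
\int_{m_0}^\infty\Big(L\|Z_\mu\|_2^2
+\frac{\|\mu\partial_\mu Z_\mu\|_2^2}L\Big)\frac{\mathrm d\mu}\mu
\le C\|\phi_L\|_2^2.
\]
Since
$\sup_\mu|Z_\mu|^2\le|Z_{m_0}|^2+2\int|Z_\mu\,\partial_\mu Z_\mu|\,\mathrm d\mu$,
we get $\|\sup_\mu|Z_\mu|\|_2\le C\|\phi_L\|_2$. Summing over $L\le R$
with the Cauchy--Schwarz inequality proves \eqref{eq:max}.
\end{proof}

Let $K_m$ be the series $K$ with the weights $\psi_m(n)$ inserted, and
put $K^M=\sum_{m=1}^MK_m$. The difference $K-K^M$ contains only modes
$n>M^2$, so \eqref{eq:parseval} gives
\begin{equation}\label{eq:tail}
\|K-K^M\|_{\LL^1(0,T)}\le CTM^{-3},\qquad T\ge1.
\end{equation}

\begin{proposition}\label{prop:upper}
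Let $f$ be bounded with compact support, and let $M\ge1$ and $D\ge0$ be
integers. There is a function $\Psi\ge0$ with
\begin{gather*}
|K^M*f|\le C\sqrt{DM}\,\|f\|_\infty+\Psi,\\
\|\Psi\|_4^4\le C\log\Big(2+\frac M{1+D}\Big)\|f\|_4^4.
\end{gather*}
\end{proposition}
\begin{proof}
A smooth dyadic partition of $\widehat E(\omega)=(b+\ii\omega)^{-1}$
gives $E(t)=\sum_{j\ge0}E_j(2^jt)$ in $\LL^1$. Here the $E_j$ form a
bounded set of Schwartz functions with Fourier supports in $[-2,2]$.
Accordingly $K_m=\sum_jK_{m,j}$, where
\[
K_{m,j}(t)=\sum_n\psi_m(n)n^{-2}E_j(2^jt/n^2)\ee^{\ii\omega_nt}.
\]
For $m\ge m_0$, Lemma~\ref{lem:packet} with
$B=Cm^{-4}(1+2^j|t|/m^4)^{-4}$ yields
\begin{equation}\label{eq:Kmj}
|K_{m,j}(t)|\le\frac{C\,W_m(v_mt)}{m^4(1+2^j|t|/m^4)^2}\le Ck_m(t).
\end{equation}
Thus $\|K_{m,j}\|_1\le Cm2^{-j}$. If $2^j\le m^3$, this improves to
$\|K_{m,j}\|_1\le C2^{-j}$, because $W_m(v_mt)$ has uniformly bounded
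integrals over unit intervals. The terms with $2^j>m^3$ and the $K_m$
with $m<m_0$ have bounded total $\LL^1$ norm. We include their
contribution in $\Psi$.

Fix $j$, put $\Lambda=2^{j+1}$, and let $m$ range over the remaining
indices. The function $z_m=K_{m,j}*f$ satisfies
$|z_m|\le C2^{-j}\|f\|_\infty$ and has Fourier support in
\[
\Omega_m=\bigcup_{n\in I_m\cap\mathbb Z}
[\omega_n-\Lambda n^{-2},\omega_n+\Lambda n^{-2}].
\]
The $n$th interval lies within distance $1/2$ of $\pi n$, so
$\Omega_m\subset\pi I_m$. Let $f_m$ be the Fourier projection of $f$
onto $\pi I_m$. Then $z_m=K_{m,j}*f_m$, and \eqref{eq:Kmj} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:zm}
|z_m|^2\le C2^{-j}k_m*|f_m|^2.
\end{equation}
Rubio de Francia's theorem \cite{RdF} states that Fourier projections
onto arbitrary disjoint intervals satisfy
\begin{equation}\label{eq:rdf}
\Big\|\sum_m|f_m|^2\Big\|_2\le C\|f\|_4^2.
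\end{equation}
We apply it to even and odd $m$ separately.

We claim that each $\xi\in\R$ belongs to at most $C\sqrt\Lambda$ of the
sets $\Omega_m+\Omega_{m'}$. Let $\xi$ arise from the modes $n\in I_m$
and $n'\in I_{m'}$, with $n\le n'$ by symmetry. The integer $S=n+n'$ is
determined by $|\xi-\pi S|\le1$. With $\Phi(n)=1/n+1/(S-n)$ we have
$|\xi-\pi S-a\Phi(n)|\le2\Lambda/n^2$. Two possible values
$n_1<n_2\le S/2$ therefore satisfy
\begin{align*}
\frac{4\Lambda}{an_1^2}&\ge\Phi(n_1)-\Phi(n_2)\\
&=\frac{S(n_2-n_1)(S-n_1-n_2)}{n_1n_2(S-n_1)(S-n_2)}
\ge\frac1{n_1}\Big(1-\frac{n_1}{n_2}\Big)^2.
\end{align*}
If $n_1\ge16\Lambda/a$, then $n_2\le2n_1$ and
$\sqrt{n_2}-\sqrt{n_1}\le2\sqrt{\Lambda/a}$. So $\sqrt n$ lies in two
intervals of length $C\sqrt\Lambda$, which leaves at most
$C\sqrt\Lambda$ values of $m$. For each of them there are boundedly many
$m'$, since $\sqrt{S-n}$ varies no more than $\sqrt n$ for $n\le S/2$.
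This proves the claim.

Set $O_j=\sum_{|m-m'|\ge D}z_mz_{m'}$. At most $2DM$ pairs are omitted
from this sum, so
\[
\Big|\sum_mz_m\Big|\le C2^{-j}\sqrt{DM}\,\|f\|_\infty+|O_j|^{1/2}.
\]
Plancherel's theorem and the claim, followed by \eqref{eq:zm},
Lemma~\ref{lem:tubes} and \eqref{eq:rdf}, give
\begin{align*}
\|O_j\|_2^2&\le C2^{j/2}\sum_{|m-m'|\ge D}\|z_mz_{m'}\|_2^2\\
&\le C2^{-3j/2}\log\Big(2+\frac M{1+D}\Big)\|f\|_4^4.
\end{align*}
Adding $\sum_j|O_j|^{1/2}$ to $\Psi$ completes the proof.
\end{proof}

\subsection{The lower estimate}
We use the following version of the Besicovitch construction, cf.\
\cite{Sawyer,Keich}.

\begin{lemma}\label{lem:bes}
Let $h\ge1$ be an integer, $N=4^h$, and let
$0\le s_0<\dots<s_{N-1}<1$ have gaps at least $1/(8N)$. There are
$0\le\gamma_0\le\dots\le\gamma_{N-1}<1$ such that the set $U$ of points
lying in at least $h/4$ of the tubes
\[
U_\nu=\{(X,Y):0\le Y\le1,\ |X+s_\nu Y-\gamma_\nu|\le1/N\}
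\]
has area at least $c/h$.
\end{lemma}
\begin{proof}
Put $[s]_l=2^{-l}\lfloor2^ls\rfloor$,
$\gamma(s)=h^{-1}\sum_{l=1}^h[s]_l$ and $\gamma_\nu=\gamma(s_\nu)$.
Write $hY=h-k+\vartheta$ with an integer $1\le k\le h$ and
$0\le\vartheta\le1$. Then
\[
h(\gamma(s)-sY)=\sum_{l=1}^k[s]_l-\sum_{l=k+1}^h(s-[s]_l)-\vartheta s.
\]
On a dyadic interval of length $2^{-k}$ the first sum is constant, and
each of the other two terms varies by at most $2^{-k}$. Every horizontal
section of $\bigcup U_\nu$ thus has length at most
$2^k(2^{1-k}/h+2/N)\le4/h$.

The function $\mathcal N=\sum_\nu\mathbf 1_{U_\nu}$ has integral $2$,
and the complement of $U$ contributes at most $(h/4)(4/h)=1$. Since
$|U_\nu\cap U_{\nu'}|\le32/(N|\nu-\nu'|)$ for $\nu\ne\nu'$, we also have
$\int\mathcal N^2\le Ch$. Hence $1\le(\int_U\mathcal N)^2\le Ch|U|$.
\end{proof}

The inputs below consist of $N$ beams. Each beam focuses by dispersion,
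which gains a factor $Q$. The focal regions overlap as in
Lemma~\ref{lem:bes}, which gains a further factor $\sqrt h$.

\begin{proposition}\label{prop:lower}
There is $h_0$ such that, for all integers $h\ge h_0$, $Q\ge1$ and all
$T\ge(2+1/a)(4^hQ)^4$, some real $f\in\mathrm C_c^\infty(0,T)$ with
$|f|\le1$ satisfies
\[
\big|\{t\in[0,T]:|H*f|\ge cQ\sqrt h\}\big|\ge\frac{cT}{Q^4h}.
\]
\end{proposition}
\begin{proof}
Put $N=4^h$, $M=NQ$ and $r=1/(100Q^2)$. For $0\le\nu<N$ let
$M_\nu=M+\nu Q$ and $s_\nu=1-(1+\nu/N)^{-4}$. These slopes satisfy the
hypothesis of Lemma~\ref{lem:bes}, and
\begin{equation}\label{eq:slope}
v_{M_\nu}=v_M+aM^{-4}s_\nu.
\end{equation}
Let $x_\nu=x_*+r\gamma_\nu$, with $x_*\in[0,2\pi)$ to be chosen, and let
$\psi^\nu=\sum_{M_\nu\le m<M_\nu+Q}\psi_m$. Then
$\sum_n\psi^\nu(n)\asymp MQ$. On the support of $\psi^\nu$ we have
$M^2/4\le n\le4M^2$ and $|n-M_\nu^2|\le4MQ$. Fix a nonzero
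$A\in\mathrm C_c^\infty(-2,-1)$ with $0\le A\le1$, and define
\[
f_\nu(t)=\frac{A(t/M^4)}M\sum_n\psi^\nu(n)\ee^{\ii(\omega_nt-nx_\nu)}.
\]

We first bound the inputs. For $M\le m<2M$, let $\nu(m)$ be the beam
containing $m$. For $-2M^4\le t\le-M^4$, the numbers $v_mt-x_{\nu(m)}$
decrease in $m$ with gaps at least $a/(8M)$, because $x_\nu$ is
nondecreasing. They lie in an interval of length $2a+1$.
Lemma~\ref{lem:packet} therefore gives
\begin{equation}\label{eq:input}
\sum_\nu|f_\nu(t)|\le\frac CM\sum_mW_m(v_mt-x_{\nu(m)})\le C.
\end{equation}

Next we compute the outputs for $0\le t\le M^4/a$. Convolve
$A(\cdot/M^4)\ee^{\ii\omega_n\cdot}$ with the $l$th term of $H$. For
$l=n$ the result is $\rho_n(t)\ee^{\ii\omega_nt}$, where
\[
\rho_n(t)=n^{-2}\int A(\tau/M^4)\ee^{-b(t-\tau)/n^2}\,\mathrm d\tau\ge c.
\]
For $l\ne n$, one integration by parts bounds it by
$\|A'\|_1l^{-2}/|\omega_n-\omega_l|$. As $|\omega_n-\omega_l|\ge|n-l|$
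for $n\ge a$, these terms sum to $O(1/n)$. Thus
\begin{multline}\label{eq:output}
(H*f_\nu)(t)=\frac1M\sum_n\psi^\nu(n)\rho_n(t)
\ee^{\ii(\omega_nt-nx_\nu)}\\+O(Q/M^2).
\end{multline}

Assign to $t$ the cylinder coordinates $(X,Y)$ given by
\[
rX\equiv v_Mt-x_*\pmod{2\pi},\qquad rY=at/M^4,
\]
with $-\pi\le rX<\pi$. By \eqref{eq:slope},
$v_{M_\nu}t-x_\nu\equiv r(X+s_\nu Y-\gamma_\nu)$. Suppose that
$(X,Y)\in U_\nu$. By \eqref{eq:taylor}, each phase in \eqref{eq:output}
then differs from the phase for $n=M_\nu^2$, modulo $2\pi$, by at most
\[
4MQ\,\frac rN+r\,\frac{(4MQ)^2}{M^2/4}=68Q^2r<\frac\pi3.
\]
The weights are nonnegative, so $|(H*f_\nu)(t)|\ge cQ$ if $h_0$ is
large. On the set $\mathcal T$ of times with $(X,Y)\in U$ we obtain
\begin{equation}\label{eq:square}
\sum_\nu|(H*f_\nu)(t)|^2\ge cQ^2h.
\end{equation}
By Fubini's theorem, the mean of $|\mathcal T|$ over $x_*$ is
$r^2M^4|U|/(2\pi a)$. Choose $x_*$ with $|\mathcal T|\ge cM^4/(Q^4h)$.

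Finally we repeat the construction with period $T_0=(2+1/a)M^4$. With
independent uniform random signs, set
\[
\tilde f(t)=\sum_{0\le l<\lfloor T/T_0\rfloor}\ \sum_\nu
\pm f_\nu(t-2M^4-lT_0).
\]
Terms with different $l$ have disjoint supports, so $|\tilde f|\le C$ by
\eqref{eq:input}. The sets $\mathcal T+2M^4+lT_0$ are disjoint subsets
of $[0,T]$ of total measure at least $cT/(Q^4h)$. At each of their
points, $Z=|H*\tilde f|^2$ satisfies $\mathbb EZ\ge cQ^2h$ by
\eqref{eq:square}, and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The
Paley--Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge1/12$.
Hence, for some choice of signs, $|H*\tilde f|\ge cQ\sqrt h$ on a set of
the required measure. Since $H$ is real, a fixed multiple of the real or
imaginary part of $\tilde f$ has the asserted properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Upper bounds.} The Fourier transform of $K^M$ is bounded by
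$\sum_n|b+\ii n^2(\omega-\omega_n)|^{-1}\le C$. Combine this fact, and
Proposition~\ref{prop:upper} for $D=0$, with \eqref{eq:tail} for
$M=\lceil T\rceil$. For $T\ge2$ we obtain
\begin{align}
\|K*f\|_{\LL^2(0,T)}&\le C\|f\|_{\LL^2(0,T)},\label{eq:L2}\\
\|K*f\|_{\LL^4(0,T)}&\le C(\log T)^{1/4}\|f\|_{\LL^4(0,T)}.\label{eq:L4}
\end{align}
Let $y$ be admissible and $f=(y+\dot y)\mathbf 1_{[0,T]}$, so that
$\|f\|_\infty\le C$. Lemma~\ref{lem:red} with \eqref{eq:L2},
\eqref{eq:L4} and \eqref{eq:L1} proves the upper bounds in (b) for
$p=2,4,\infty$. H\"older's inequality gives those for $p<4$, and
Chebyshev's inequality gives $\mathcal F\le C\Theta^{-2}$.

For $\Theta_0\le\Theta\le T$ choose
\[
M=\lceil C_1(T/\Theta)^{1/3}\rceil,\qquad
D=\lfloor c_1\Theta^2/M\rfloor.
\]
If $\Theta_0,C_1$ are large and $c_1$ is small, then
Lemma~\ref{lem:red}, \eqref{eq:tail} and Proposition~\ref{prop:upper}
give, on $[0,T]$,
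\begin{align*}
|\theta(t)|&\le C\big(1+TM^{-3}+\sqrt{DM}+\Psi(t-1)\big)\\
&\le\Theta/2+C\Psi(t-1).
\end{align*}
Since $M/(1+D)\le M^2/(c_1\Theta^2)\le C(T/\Theta^4)^{2/3}$, it follows
that
\[
\mathcal F(\Theta,T)\le C\Theta^{-4}\log(2+T/\Theta^4).
\]
This completes the upper bound in (a). Integration against
$p\Theta^{p-1}$ over $\Theta_0\le\Theta\le CT^{1/4}$ gives
$\mathcal A_p(T)^p\le CT^{p/4-1}$ for $4<p<\infty$.

\emph{Lower bounds.} For $\Theta_0\le\Theta\le c_0T^{1/4}$ put
\begin{align*}
h&=\min\big\{\lceil\Theta^2\rceil,
\lfloor\tfrac12\log_{256}(T/\Theta^4)\rfloor\big\},\\
Q&=\lceil C_2\Theta/\sqrt h\rceil,
\end{align*}
with a large constant $C_2$. Then $Q\asymp\Theta/\sqrt h$ and
$(4^hQ)^4\le CT(T/\Theta^4)^{-1/2}$. For large $\Theta_0$ and small
$c_0$, Proposition~\ref{prop:lower} thus provides an input $f$ for the
horizon $T-1$. Solve $\dot e+e=\varepsilon f/2$ from rest. Both motions
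$y_{\rm ref}\pm e$ are admissible. By Lemma~\ref{lem:red}, their load
angles satisfy
\begin{equation}\label{eq:pm}
|\theta_+(t)-\theta_-(t)|\ge
\frac{\varepsilon}{J\pi^2}|(H*f)(t-1)|-C.
\end{equation}
By the choice of $C_2$, the right-hand side exceeds $2\Theta$ on a
subset of $[0,T]$ of measure at least $cT/(Q^4h)\asymp Th/\Theta^4$.
One of $|\theta_\pm|$ exceeds $\Theta$ on at least half of that set.
This proves (a). The lower bounds in (b) follow by taking
$\Theta=\Theta_0$, $\sqrt{\log T}$ and $c_0T^{1/4}$, respectively.

For (c), let $(\Theta_k)_{k\ge1}$ take every integer value at least
$\Theta_0$ infinitely often. Place the corresponding inputs $f$ on
consecutive intervals of lengths $T_k$, where $T_k$ exceeds the sum of
the previous lengths and is so large that $h=\Theta_k^2$. Any choice of
signs for these pieces gives an admissible motion. If only the sign of
the $k$th piece is changed, \eqref{eq:pm} holds with that piece as $f$.
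Choose the signs successively so that $|\theta|>\Theta_k$ on a fraction
at least $c\Theta_k^{-2}$ of the $k$th interval. By causality, later
choices do not affect this property, and (c) follows.
\hfill$\blacksquare$

\section{APPLICATIONS}\label{sec:appl}
The controller of \cite{HR} is
\begin{align*}
u&=u_{\rm ext}-k_ae_r-\frac{\beta e_r}{1-\eta^2},\qquad
\eta=\tau_f\varphi e_r,\\
e_r&=\dot e+\Big(\frac\alpha{1-\varphi^2e^2}
+\frac{\dot\varphi}\varphi+\delta\Big)e,
\end{align*}
with $\alpha,\beta,\delta,\tau_f>0$. A supervisor raises the gain
$k_a\ge0$ whenever $|\eta|$ reaches a level $r_a\in(0,1)$. Assume in
addition that $y_{\rm ref},\varphi\in\WW^{3,\infty}$ and
$\inf\varphi>0$. By \cite[Prop.~1]{HR}, for every external torque
$u_{\rm ext}\in\WW^{2,\infty}$ the closed loop has a unique global
trajectory starting at rest, and $\varphi|e|<1$, $|\eta|<1$ almost
everywhere. The motor is thus protected against such torques, whatever
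their size.

\begin{corollary}
Under these assumptions, parts (a) and (b) of Theorem~\ref{thm:main}
remain true if the suprema are taken over the closed-loop trajectories
with $u_{\rm ext}\in\WW^{2,\infty}$. The constants then also depend on
the controller. The lower bounds hold for trajectories that do not
activate the supervisor on $[0,T]$.
\end{corollary}
\begin{proof}
The function $\chi=\varphi e$ satisfies $\chi(0)=0$ and
$\dot\chi=\eta/\tau_f-\alpha\chi/(1-\chi^2)-\delta\chi$. Hence
$\alpha|\chi|/(1-\chi^2)\le1/\tau_f$ and $|\dot\chi|\le2/\tau_f+\delta$.
So $y+\dot y$ is bounded independently of $u_{\rm ext}$, which is all
that the upper bounds use.

Conversely, for small $\varepsilon$ every admissible motion has
$\varphi|e|\le1/2$ and $|\eta|\le r_a/2$. Insert its torque $u$ and the
initial gain into the feedback law, solve for $u_{\rm ext}$ on $[0,T]$,
and extend it to an element of $\WW^{2,\infty}$. By uniqueness, the
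closed loop reproduces the motion on $[0,T]$.
\end{proof}

The corollary concerns the worst case over all $u_{\rm ext}$. It does
not assert that the load is unbounded for one fixed $u_{\rm ext}$.
Large accelerations are in fact necessary. The residues of $G(s)/(1+s)$
are $O(|n|^{-3})$, so the proof of Lemma~\ref{lem:red} gives
\begin{equation}\label{eq:acc}
\|\theta\|_\infty\le C\big(\kappa+\|y+2\dot y+\ddot y\|_\infty\big).
\end{equation}

We turn to $\LL^p$-stability, that is, boundedness of the input--output
map on $\LL^p(0,\infty)$. The function $G$ in \eqref{eq:G} maps
$y+\dot y$ to $\theta$ when $\kappa=0$. The same argument covers the
neutral delay system
\[
G_1(s)=\frac1{(s+1)(s+1+s\ee^{-s})},
\]
which belongs to the class studied in \cite{PB,AP}.

\begin{corollary}
Let $1\le p\le\infty$. Each of $G$ and $G_1$ is $\LL^p$-stable if and
only if $p=2$. For $4/3\le p\le4$, their gains on $\LL^p(0,T)$ have
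exact order $(\log T)^{|1/2-1/p|}$ as $T\to\infty$.
\end{corollary}
\begin{proof}
By duality and time reversal, conjugate exponents have the same gain, so
let $p\ge2$. For $G$ it suffices by \eqref{eq:gH} to consider $H$. The
upper bound follows by interpolating \eqref{eq:L2} and \eqref{eq:L4}.
Proposition~\ref{prop:lower} with $Q=1$ and $h\asymp\log T$ gives the
lower bound $c(\log T)^{1/2-1/p}$ for every $p\ge2$.

The poles of $G_1$ lie in the open left half-plane, and
$G_1=O(|s|^{-2})$ outside the unit discs about $\ii\pi n$, $n$ odd. The
large poles solve $s=\ii\pi n-\log(1+1/s)$ with $n$ odd. They equal
$\ii\omega_n-bn^{-2}+O(|n|^{-3})$ with $a=1/\pi$ and $b=1/(2\pi^2)$, and
have residues $-(\pi n)^{-2}+O(|n|^{-3})$. As in Lemma~\ref{lem:red},
the impulse response is $-\pi^{-2}H_{\rm odd}$ modulo $\LL^1$, where
$H_{\rm odd}$ consists of the terms of $H$ with odd $n$. By
\eqref{eq:parseval}, $2H_{\rm odd}-H+H(\cdot+1)\in\LL^1(0,\infty)$, which
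transfers the upper bounds. The proof of Proposition~\ref{prop:lower}
applies to $H_{\rm odd}$ with the sum in \eqref{eq:output} restricted to
odd $n$, since $\sum_{n\text{ odd}}\psi^\nu(n)\asymp MQ$.
\end{proof}

\section{CONCLUSION}
For the transmission started at rest, bounds on motor angle and speed
control the mean square of the load angle uniformly in time, but no
higher moment. We determined the worst-case growth of the moments, and
the fraction of time spent beyond a large threshold, up to constant
factors. By \eqref{eq:acc}, an additional bound on the motor
acceleration restores a uniform bound on the load. The lower bounds use
arbitrarily high modes of a lossless shaft. Shafts with material
damping, and thresholds below $\Theta_0$, are not covered.

\end{document}
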